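# Breaking the Dimension Barrier: Optimal Training of Quantum Circuits at Backpropagation Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a variational quantum circuit with $p$ parameters usually takes a number of circuit executions that grows polynomially in $p$. Classical backpropagation has no such overhead. We show that the overhead can be removed from the entire training run, without restricting the architecture. For a circuit with $M$ gates, our algorithm, State-Cached Descent (SCD), finds a point where every partial derivative is at most $\epsilon$ in magnitude, without raising the energy. It uses $M\epsilon^{-3}(p/\epsilon)^{o(1)}$ quantum and classical operations in total. SCD caches quantum states that encode gradient differences and searches them for descent coordinates. Its main ingredient is a stability theorem: a cache with real amplitudes survives about $1/\epsilon$ successful searches. We also prove that, for polynomially large $p$, every quantum algorithm needs the equivalent of $\tilde\Omega(\epsilon^{-3})$ circuit executions. The exponent three is therefore optimal, even on a fully coherent quantum computer.

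## 1 Introduction

A Variational Quantum Algorithm (VQA) tunes the angles $\theta\in\mathbb R^p$ of a circuit $U(\theta)$ to lower the energy

$$f(\theta)=\langle0|U^\dagger(\theta)HU(\theta)|0\rangle .$$

The parameter-shift rule runs the circuit $2p$ times per gradient. A circuit with $M\approx p$ gates therefore costs order $M^2$ operations per step, whereas backpropagation through a classical network costs order $M$.

Nguyen, Mukherjee and Phan [1] propose to overcome this dimension barrier by caching measured energies inside a variance-reduced method. They report a complexity of $\mathcal O(\max\{p/\epsilon^2,\sqrt p/\epsilon^3\})$. Their analysis treats the cached energies as exact and absorbs smoothness constants of order $p$ and $p^2$. It leaves open whether caching can remove the dimension when measurement noise is fully counted, and what the best dependence on $\epsilon$ then is. We answer both questions for stationarity in the maximum norm.

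**The Key Insight: Cache the State and Search It.**

1. A descent step needs only one large partial derivative. A few copies of a suitable state, moved once through the circuit, can be searched for one.
2. The difference of two nearby gradients can be encoded in such a state with an amplified signal. This gives variance reduction that remains valid under shot noise.
3. Any circuit can be rewritten with real amplitudes. Measuring one coordinate then has no first-order effect on another, so one cache yields many coordinates.

### 1.1 Contributions

1. We train any circuit of the form in Section 2 at the cost of $\epsilon^{-3}(p/\epsilon)^{o(1)}$ executions, including classical computation (Theorem 2).
2. We prove a matching lower bound against all quantum algorithms (Theorem 3).
3. We show that $k$ large expectation values among $p$ can be listed at resolution $\gamma$ from $\tilde O(\gamma^{-2}+k/\gamma)$ copies of a real state. Each copy crosses the circuit once (Theorem 1 and Lemma 2).

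### 1.2 Related Work

**Quantum Backpropagation.** The closest work is by Abbas et al. [2]. They estimate a gradient with a number of quantum operations quasi-linear in $p$, but their classical cost is exponential in the number of qubits. We take from them the encoding of a gradient in a state and the idea of running threshold search [3] while moving through the circuit. Bowles, Wierichs and Park [4] obtain backpropagation scaling for circuits with commutation structure. Coherent gradient estimation [5] takes $\tilde O(\sqrt p/\epsilon)$ executions. We know of no earlier method that trains general circuits in time almost linear in $M$.

**Shadow Tomography.** Sinha [6] efficiently estimates $k$ observables from $\tilde O(\sqrt k/\gamma^2)$ copies; see [7, 8] for recent progress. We need $k\approx1/\gamma$ coordinates at unknown positions, within a budget of $\tilde O(\gamma^{-2})$ uses of each gate. Our use of real amplitudes adapts the idea of back-action evasion [9].

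**Variance Reduction.** Our decomposition of the gradient follows SARAH [10] and nested variance reduction [11]. Estimating differences through second derivatives appears in [12]. Subsampling coordinates by magnitude comes from streaming algorithms [13].

**Lower Bounds.** The bounds of [12, 14] concern general smooth functions and do not apply directly to circuits. Ai et al. [15] determine the shot cost of certifying a single gate update. Our Theorem 3 concerns a whole training run. Its proof builds on the hybrid method [16] and on query recording [17].

## 2 Problem Setup and Background

### 2.1 Optimization Problem

As in [1], let

$$U(\theta)=W_pe^{-i\theta_pP_p/2}\cdots W_1e^{-i\theta_1P_1/2}W_0 ,$$

where $p\ge2$, the $W_j$ are fixed circuits and the $P_j$ are Pauli strings. We assume $H=H^\dagger$ and $H^2=I$. This covers every Pauli sum $\sum_l c_lQ_l$ normalized to $\sum_l|c_l|=1$: adjoin the state $\sum_l\sqrt{|c_l|}\,|l\rangle$ and measure $\sum_l|l\rangle\langle l|\otimes\operatorname{sgn}(c_l)Q_l$.

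Given $\theta_0$ and $\epsilon\in(0,1]$, the **training task** is to output $\hat\theta$ with

$$\|\nabla f(\hat\theta)\|_\infty\le\epsilon\qquad\text{and}\qquad f(\hat\theta)\le f(\theta_0).$$

The maximum norm is the one used to define backpropagation scaling in [2]. The energy condition excludes solving the task by jumping to a plateau of higher energy.

In each coordinate, $f$ is a constant plus a sinusoid of frequency one, with values in $[-1,1]$. Hence $|\partial_jf|\le1$ and $|\partial_j^2f|\le1$. For $s=\pm1$ and $\tau>0$,

$$s\,\partial_jf(x)\ge\tau\quad\Longrightarrow\quad f(x-s\tau e_j)\le f(x)-\tau^2/2. \tag{1}$$

### 2.2 Cost Model

Circuits consist of known two-qubit gates and, possibly, oracle gates $|a,y\rangle\mapsto|a,y\oplus x_a\rangle$ that read classical data. Let $M$ bound $p$, the number of qubits, and the total size of $U$ and $H$.

One **pass** is a budget of $O(M)$ gates and arithmetic operations, including $O(1)$ calls for each oracle gate in the circuit. Up to a constant, it is the cost of one execution. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

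### 2.3 The Limit of Classical Caching

**Proposition 1.** *Let $\epsilon\le1/32$. Suppose an algorithm accesses $f$ only through $\pm1$ outcomes with mean $f(\theta)$, at adaptively chosen $\theta$. If it solves the training task with probability $2/3$ on every instance, it needs $\Omega(p/\epsilon^2)$ shots.*

**Proof.** See Appendix A.

## 3 The SCD Algorithm

### 3.1 Gradients as Cached States

Call $v\in\mathbb R^p$ **encoded** if

$$v_j=\phi^TO_j\phi,\qquad O_j=(V_j\cdots V_1)^TQ_j(V_j\cdots V_1).$$

Here $\phi$ is a real unit vector, the $V_j$ are real orthogonal, and the $Q_j$ are real symmetric involutions. Preparing $\phi$ and applying all $V_j$ and controlled $Q_j$ must cost $O(\log p)$ passes.

**Lemma 1 (Encoding).** *The vector $\nabla f(x)/r$ is encoded for $r\ge1$. The vector $(\nabla f(x)-\nabla f(y))/r$ is encoded for $r>0$ with $r\ge\|x-y\|_1$.*

**Proof.** See Appendix B.1.

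A **sweep** prepares $\phi^{\otimes m}$ and applies $V_1,V_2,\dots$ to every copy. After $V_j$, it can make a two-outcome measurement whose Kraus operators are functions of the average

$$\bar O_j=\frac1m\sum_{c=1}^mO_j^{(c)} .$$

To do so, it coherently counts the copies with $Q_j=1$, rotates a flag qubit by an angle depending on the count, and uncomputes the count. A sweep costs $\tilde O(m)$ passes.

### 3.2 Variant 1: A Single-Use Cache

Existing tools already remove the dimension once we ask only for a descent coordinate.

**Proposition 2.** *The training task can be solved with probability $0.99$ in $\tilde O(\epsilon^{-4})$ passes.*

**Proof.** Threshold search [3, Theorem 1.1] examines $2p$ projectors in order, using $\gamma^{-2}\operatorname{polylog}(p/\beta)$ copies. With probability $1-\beta$, it either returns a projector whose mean exceeds the threshold minus $\gamma$, or correctly reports that no mean exceeds the threshold. Its measurements only count copies accepted by the current projector, so it runs within a sweep, as in [2].

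Apply it to $(I\pm O_j)/2$ for the encoded gradient, with threshold $(1+\epsilon)/2$ and $\gamma=\epsilon/4$. It certifies stationarity or supplies a step (1) with $\tau=\epsilon/2$. There are at most $16/\epsilon^2$ steps, so take $\beta=\epsilon^2/2000$. ∎

### 3.3 Variant 2: A Recycled Cache

To reach the optimal rate, one cache must supply many steps.

**Lemma 2 (Listing).** *Let $v$ be encoded, let $J\subseteq[p]$, and let $k\ge1$. Suppose at most $k$ indices $j\in J$ have $|v_j|\ge\gamma$. There is a procedure $\mathrm{List}(v,J,\gamma,k)$ whose output $S$ satisfies*

$$\{j\in J:|v_j|\ge8\gamma\}\subseteq S\subseteq\{j\in J:|v_j|\ge\gamma\}$$

*with probability $1-\beta$. For $\gamma\le1$ it costs $(\gamma^{-2}+k/\gamma)\operatorname{polylog}(pk/(\gamma\beta))$ passes. For $\gamma>1$ it returns the empty set.*

**Proof.** See Appendix B.4.

Round $\epsilon$ down to a power of two, and set

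$$\mathcal L=\log_2(4p/\epsilon),\qquad q=\lceil\sqrt{\log_2p}\,\rceil,\qquad \tau=2^{-h}=\epsilon\,2^{-q-2}.$$

Let $D$ be the least power of two that is at least $h+1$. Let $R=2(32D)^q$, and let $c$ be a large constant.

An *interval* is a set of times $[a2^s,(a+1)2^s)$ with integers $a\ge0$ and $0\le s\le h$. For $s<h$, let $I^+$ be the interval of twice the length containing $I$. Each level $\Lambda$ below keeps its own points $z_I$, vectors $d_I$ and lists. The vectors $d_I$ are accessed only through Lemma 1.

> **Algorithm 1: State-Cached Descent**
>
> Set $x_0=\theta_0$. For $t=0,1,\dots,4/\tau^2$, visit the levels $\Lambda=2^{q+1},2^q,\dots,2\epsilon$ in order.
>
> 1. **Open.** Take each interval $I\ni t$ not yet opened at this level, longest first. Set $z_I=x_t$. Define $d_I=\nabla f(z_I)$ if $|I|=2^h$, and $d_I=\nabla f(z_I)-\nabla f(z_{I^+})$ otherwise.
> 2. **List.** For each newly opened $I$ and each $\alpha\in\{\Lambda/2,\dots,\Lambda/2^{q+1}\}$, put $n_\alpha=(\Lambda/2\alpha)^q$ and $w=\lceil cD\mathcal L\rceil|I|$. Include each coordinate in a set $J$ independently with probability $\rho=\min\{1,w/n_\alpha\}$. Store
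> $$\mathrm{List}\Big(\frac{d_I}{2\tau|I|},\ J,\ \frac{\alpha}{16D\tau|I|},\ 2Rw\Big).$$
> 3. **Test.** From each nonempty list of this level whose interval contains $t$, draw $\lceil cRD\mathcal L\rceil$ uniform entries $j$. Estimate each $\partial_jf(x_t)$ to within $\tau$.
> 4. **Step.** If some estimate has magnitude at least $2\tau$ and sign $s$, set $x_{t+1}=x_t-s\tau e_j$ and go to time $t+1$.
>
> If no level produces a step, return $x_t$.

Each test uses amplitude estimation [18]. It costs $\tilde O(1/\tau)$ passes, with logarithmic dependence on the failure probability. All lists and tests are run with failure probability $2^{-c\mathcal L}$.

## 4 Convergence Analysis

### 4.1 Stability of the Cache

Call $\varphi:\mathbb R\to\mathbb R$ **$b$-band-limited** if $\varphi(x)=\int e^{itx}d\nu(t)$ for a complex measure $\nu$ on $[-b,b]$ of total variation at most one.

Consider the measurement with Kraus operators $\cos\varphi(\bar O)$ and $\sin\varphi(\bar O)$. If its outcome is ignored, it acts as $e^{i\xi\varphi(\bar O)}$ with a uniform random sign $\xi$. The next theorem says that many such measurements leave the cache concentrated.

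**Theorem 1 (Stability).** *There is an absolute constant $C$ with the following property. Let $\phi$ be a real unit vector. Let $O,O_1,\dots,O_k$ be real symmetric contractions, and put $v=\phi^TO\phi$. Let $\varphi$ be $b$-band-limited with $b\ge1$. For independent uniform signs $\xi_l$, set*

$$\Psi=e^{i\xi_1\varphi(\bar O_1)}\cdots e^{i\xi_k\varphi(\bar O_k)}\phi^{\otimes m}.$$

*If $m\ge Cbk$ and $|\mu|\le1/(Cb)$, then*

$$\mathbb E\,\langle\Psi|e^{2m\mu(\bar O-v)}|\Psi\rangle\le6e^{Cm\mu^2}.$$

**Proof.** See Appendices B.2 and B.3.

### 4.2 Convergence Result for SCD

**Theorem 2 (Training at Backpropagation Cost).** *For every circuit and every $\theta_0$, Algorithm 1 solves the training task with probability at least $0.99$. It uses*

$$\mathcal L^{O(\sqrt{\log p})}\,\epsilon^{-3}=\epsilon^{-3}(p/\epsilon)^{o(1)}$$

*passes. Its total quantum and classical running time is $O(M)$ times this quantity.*

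**Proof.** See Appendix C.

### 4.3 A Matching Lower Bound

Amplitude estimation reduces the cost of one derivative from $\epsilon^{-2}$ to $\epsilon^{-1}$. One might expect a similar further saving in Theorem 2. In high dimension there is none.

**Theorem 3 (Optimality).** *Let $\epsilon$ be sufficiently small and let $p\ge\epsilon^{-51}$. There is a $p$-parameter circuit of size $\operatorname{poly}(p)$, known except for the data behind its $N_{\rm or}\ge1$ oracle gates, with the following property. Any quantum algorithm that, for all data, solves the training task from $\theta_0=0$ with probability $2/3$ makes*

$$\Omega\big(N_{\rm or}\,\epsilon^{-3}/\log^5(1/\epsilon)\big)$$

*oracle calls. It therefore needs $\tilde\Omega(\epsilon^{-3})$ passes. This holds even if the energy may rise by $1/50$.*

**Proof.** See Appendix D. We have not optimized the exponent $51$.

### 4.4 Complexity Comparison

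The first three rows combine a known gradient estimator with $O(\epsilon^{-2})$ steps of (1). Variance reduction can improve their dependence on $\epsilon$, but a single gradient already incurs their dependence on $p$ or on the number of qubits $n$.

| Method | Passes, up to logarithms | Classical time |
|---|---|---|
| Parameter shift | $p\,\epsilon^{-4}$ | polynomial |
| Coherent gradients [5] | $\sqrt p\,\epsilon^{-3}$ | polynomial |
| Shadow backpropagation [2] | $n\,\epsilon^{-6}$ (quantum part) | $2^{\tilde O(n)}$ |
| **Proposition 2** | $\epsilon^{-4}$ | included |
| **Theorem 2** | $\epsilon^{-3}(p/\epsilon)^{o(1)}$ | included |
| **Theorem 3 (lower bound)** | $\epsilon^{-3}$ | unrestricted |

### 4.5 Barren Plateaus and Hardware Requirements

SCD does not cure barren plateaus, and its output may be a saddle point. It holds up to $\epsilon^{-2}(p/\epsilon)^{o(1)}$ copies in quantum memory and assumes noiseless gates, so it is a fault-tolerant algorithm. Its advantage lies in the regime where $p$ is large compared with $\epsilon^{-2}$. We make no optimality claim for small $p$ or for the Euclidean norm used in [1].

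## 5 Conclusion

Caching measured energies cannot remove the number of parameters from the cost of training. Caching quantum states can, because a descent method only needs to search the gradient. For $\epsilon^{-51}\le p\le\operatorname{poly}(1/\epsilon)$, the optimal cost is $\epsilon^{-3+o(1)}$ circuit executions. It remains open whether the subpolynomial factor in Theorem 2 can be made polylogarithmic.

# Appendix

Notation introduced in each appendix is local to it.

## A Proof of Proposition 1

We use a perturbation from [15]. Apply $e^{-i\theta_lY/2}$ to qubit $l$, put $\kappa=8\epsilon$, and make the binary measurement with mean

$$H_j=-\tfrac12|0\rangle\langle0|+\kappa\big(|0\rangle\langle e_j|+|e_j\rangle\langle0|\big).$$

An ancilla turns it into an involution. Write $E=\prod_l\cos^2(\theta_l/2)$ and $t_l=\tan(\theta_l/2)$. The energy is $f_j=f_0+2\kappa Et_j$, where $f_0=-E/2$. Its derivatives are

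$$\partial_lf_j=-t_lf_j+\mathbf 1_{l=j}\,\kappa E(1+t_j^2).$$

A solution from $\theta_0=0$ has $f_j\le-1/2$, and hence $E\ge1/2$. It follows that $|t_l|\le2\epsilon$ for $l\ne j$ and $|t_j|\ge3\epsilon$. So a solution identifies $j$.

At every $\theta$ we have $|f_j|\le3/4$ and $\sum_j(f_j-f_0)^2\le4\kappa^2E(1-E)\le\kappa^2$. The relative entropy of $N$ shots under $f_0$ with respect to $f_j$ therefore averages at most $3N\kappa^2/p$ over $j$. By Pinsker's inequality, the average success probability is at most $1/p+\sqrt{3N\kappa^2/(2p)}$. ∎

## B Technical Proofs for the Cache

### B.1 Proof of Lemma 1

We first allow complex matrices. Let $U_{\le j}$ be the circuit up to and including rotation $j$. Put $\tilde P_j=U_{\le j}^\dagger P_jU_{\le j}$ and $|\lambda\rangle=U^\dagger HU|0\rangle$. Differentiation gives

$$\partial_jf=\operatorname{Im}\langle\lambda|\tilde P_j|0\rangle=\langle\phi|Y\otimes\tilde P_j|\phi\rangle,\qquad |\phi\rangle=\frac{|0\rangle|\lambda\rangle+|1\rangle|0\rangle}{\sqrt2}.$$

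The state $\phi$ is prepared with $U$, a controlled $H$, and $U^\dagger$.

For a difference, move from $y$ to $x$ one coordinate at a time, in order. In any one coordinate, the gradient $g$ is a constant plus a sinusoid, so

$$g(a+d)-g(a)=\sin(d/2)\,\big[g(a+d/2+\pi/2)-g(a+d/2-\pi/2)\big].$$

Thus each vector in the lemma equals $\sum_sc_s\nabla f(\zeta_s)$, with $O(p)$ terms and $\sum_s|c_s|\le1$. Add a cancelling pair of terms at $x$ to make the sum equal to one.

Adjoin a register in the state $\sum_s\sqrt{|c_s|}\,|s,\operatorname{sgn}c_s\rangle$. Control the angles on $s$, and multiply each observable by the sign bit. Each angle takes at most four values, selected by comparisons on $s$. This costs $O(\log p)$ extra gates per rotation.

Finally add one qubit and make the standard substitution

$$A\mapsto\begin{pmatrix}\operatorname{Re}A&-\operatorname{Im}A\\ \operatorname{Im}A&\operatorname{Re}A\end{pmatrix},\qquad \phi\mapsto\begin{pmatrix}\operatorname{Re}\phi\\ \operatorname{Im}\phi\end{pmatrix},$$

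with entrywise real and imaginary parts. It preserves products, adjoints and Hermitian expectation values. Two-qubit gates become three-qubit gates, and oracle gates are unchanged. ∎

### B.2 A Comparison Inequality

**Lemma 3.** *There is an absolute constant $c_0$ with the following property. Let $\varphi$ be $b$-band-limited. Let $T=X+iY$ with $X,Y$ Hermitian, $b\|Y\|\le1$ and $\zeta:=b^2\|[X,Y]\|\le1$. For every vector $\psi$ and a uniform sign $\xi$,*

$$\mathbb E\|e^{i\xi\varphi(T)}\psi\|^2\le e^{c_0\zeta}\,\mathbb E\|e^{\xi c_0bY}\psi\|^2 .$$

**Proof.** Take $\|\psi\|=1$, and write $F=\varphi(T)=P+iQ$ with $P,Q$ Hermitian. For $|t|\le b$, both $e^{itT}$ and $e^{itT^\dagger}$ have norm at most $e$, so $\|F\|\le e$. Since $\varphi$ is entire with real Taylor coefficients, $F^\dagger=\varphi(T^\dagger)$.

We use the identity $[e^A,B]=\int_0^1e^{uA}[A,B]e^{(1-u)A}du$. Applying it twice, with $[T,T^\dagger]=-2i[X,Y]$, gives $\|[F,F^\dagger]\|=O(\zeta)$. Hence $\|[P,Q]\|=O(\zeta)$.

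Next,

$$e^{itT}-e^{itT^\dagger}=-2t\int_0^1e^{iutT}\,Y\,e^{i(1-u)tT^\dagger}du .$$

Moving $Y$ to the right changes the integrand by $O(\zeta/b)$ in norm. Integrating against $\nu$ gives $\|Q\psi\|=O(b\|Y\psi\|+\zeta)$.

For $|s|\le1$, put $\psi_s=e^{isF}\psi$. Since $\|[Q,e^{isF}]\|=O(\zeta)$, the same bound holds for $\|Q\psi_s\|$. The function $G(s)=\|\psi_s\|^2$ satisfies

$$G''(s)=4\|Q\psi_s\|^2-2i\langle\psi_s|[Q,P]|\psi_s\rangle=O(b^2\|Y\psi\|^2+\zeta).$$

For a large constant $c_0$, Taylor's theorem yields

$$\frac{G(1)+G(-1)}2\le1+c_0\zeta+2c_0^2b^2\|Y\psi\|^2\le e^{c_0\zeta}\langle\psi|\cosh(2c_0bY)|\psi\rangle .\qquad∎$$

### B.3 Proof of Theorem 1

Implicit constants below do not depend on $C$, which is chosen last. Put $a=c_0b/m$, so that $ak\le1$. Write $\Im T=(T-T^\dagger)/2i$.

**Step 1: A process on one copy.** Define

$$A_0=e^{\mu(O-v)},\qquad y_l=\Im(A_{l-1}O_lA_{l-1}^{-1}),\qquad A_l=e^{\xi_lay_l}A_{l-1}.$$

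Its linearization is the Hermitian sequence

$$L_0=\mu(O-v),\qquad L_l=L_{l-1}-i\xi_la[L_{l-1},O_l].$$

We have $\|L_l\|\le2|\mu|(1+2a)^k\le15|\mu|$.

Let $e_l=\|A_l-I-L_l\|$, so $e_0=O(\mu^2)$. If $e_{l-1}\le|\mu|$, then $\|y_l+i[L_{l-1},O_l]\|\le2e_{l-1}+O(\mu^2)$. This gives $e_l\le(1+2a)e_{l-1}+O(a\mu^2)$. By induction, for every choice of signs,

$$e_l=O(\mu^2),\qquad\|y_l\|=O(|\mu|).$$

**Step 2: Reduction to that process.** The quantity to be bounded is $\mathbb E\|A_0^{\otimes m}\Psi\|^2$. Let $T$ be the average of $A_{l-1}O_lA_{l-1}^{-1}$ over the copies. Then

$$A_{l-1}^{\otimes m}e^{i\xi_l\varphi(\bar O_l)}=e^{i\xi_l\varphi(T)}A_{l-1}^{\otimes m}.$$

Here $\Im T=\bar y_l$. Operators on different copies commute, so Lemma 3 applies with $\zeta=O(b^2|\mu|/m)\le1/(c_0k)$. Moreover,

$$e^{\xi_lc_0b\bar y_l}A_{l-1}^{\otimes m}=A_l^{\otimes m}.$$

Apply the lemma for $l=1,\dots,k$, each time conditioning on the other signs. With $Z=\langle\phi|L_k|\phi\rangle$, we obtain

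$$\mathbb E\|A_0^{\otimes m}\Psi\|^2\le e\,\mathbb E\|A_k\phi\|^{2m}\le e^{1+O(m\mu^2)}\,\mathbb Ee^{2mZ}.$$

**Step 3: The first-order term vanishes.** Expand $Z=\sum_{S\subseteq[k]}z_S\prod_{l\in S}\xi_l$. Then $|z_S|\le2|\mu|(2a)^{|S|}$ and $z_\emptyset=0$. Also

$$z_{\{l\}}=-ia\mu\,\phi^T[O,O_l]\phi=0,$$

because $[O,O_l]$ is real and antisymmetric.

The degree-$d$ part of $Z$ has $L^2$ norm at most $2|\mu|(2a\sqrt k)^d$. By Bonami's inequality [19], its $L^s$ norm is at most $s^{d/2}$ times this for $s\ge2$. If $2a\sqrt{ks}\le1/2$, sum these bounds over $d\ge2$. Otherwise use $|Z|\le15|\mu|$. In both cases, $\|Z\|_s\le240|\mu|a^2ks$.

Thus $\|2mZ\|_s\le\eta s$ with $\eta=480c_0^2/C^2$. Since $\mathbb EZ=0$, for large $C$ we get

$$\mathbb Ee^{2mZ}\le1+\sum_{s\ge2}(e\eta)^s\le2 .$$

Substitution in Step 2 proves the theorem. ∎

### B.4 Proof of Lemma 2

Let $r$ be an integer equal to a large constant times $\log(2p/\beta)$, rounded up. Set

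$$\varphi(x)=\int_0^1\sin^{2r}\!\Big(\frac{ux}{4\gamma}\Big)du .$$

This function takes values in $[0,1]$ and is $b$-band-limited with $b=r/\gamma$. If $|x|\le2\gamma$, then $\varphi(x)\le4^{-r}$. If $|x|\ge7\gamma$, complete quarter periods of the sine cover at least half the range of integration. In that case

$$\varphi(x)\ge\tfrac12\tbinom{2r}r4^{-r}\ge\frac1{4\sqrt r}.$$

Run a sweep with $m=\lceil3Cr^2/\gamma^2+Cbk\rceil$ copies. At each $j\in J$, measure with Kraus operators $\cos\varphi(\bar O_j)$ and $\sin\varphi(\bar O_j)$. Flag $j$ on the second outcome.

First consider an *ideal* sweep that skips every $j$ with $|v_j|<\gamma$. It makes at most $k$ measurements. At any position, averaged over earlier outcomes, Theorem 1 with $\mu=\pm\gamma/(Cr)$ gives

$$\Pr\big[|\bar O_j-v_j|>\gamma\big]\le12e^{-m\gamma^2/(Cr)}\le12\cdot16^{-r}.$$

So the ideal sweep flags each $j\in J$ with $|v_j|\ge8\gamma$ with probability at least $1/(128r)$.

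To compare the two sweeps, keep all flags as unmeasured qubits. Inserting a skipped measurement changes the ideal state $\Psi$ by at most $\|\varphi(\bar O_j)\Psi\|\le4^{1-r}$. By telescoping, the final states differ by at most $p\,4^{1-r}$. This also bounds the total variation distance between the outputs.

Return the union of the flags from $128r^2$ independent sweeps. The failure probability is at most $pe^{-r}+128r^2p\,4^{1-r}\le\beta$. ∎

## C Technical Proof of Theorem 2

Call a point $x$ **$\Lambda$-small** if

$$\#\{j:|\partial_jf(x)|\ge\alpha\}<(\Lambda/\alpha)^q\quad\text{for every }\alpha\in2^{\mathbb Z}.$$

Every point is $2^{q+1}$-small, since $p\le2^{q^2}$. An $\epsilon$-small point has $\|\nabla f\|_\infty<\epsilon$.

We maintain the invariant that level $\Lambda$ is visited only at $\Lambda$-small points. Each probability below is conditional on a history in which no earlier failure has occurred.

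**Step 1: The lists are short.** Fix $\Lambda$, $I$ and $\alpha$. Since $\|z_I-z_{I^+}\|_1\le2\tau|I|$, Lemma 1 encodes $d_I/(2\tau|I|)$. For $|I|=2^h$ this vector is $\nabla f(z_I)/2$, which is also encoded.

If $|d_{I,j}|\ge\alpha/(8D)$, then one of the gradients defining $d_I$ has $j$-th entry at least $\alpha/(16D)$ in magnitude. By the invariant, there are at most $2(16D\Lambda/\alpha)^q=Rn_\alpha$ such coordinates.

At most $2R\rho n_\alpha\le2Rw$ of them lie in $J$. This is certain if $\rho=1$. Otherwise it fails with probability at most $e^{-w/3}$, by Chernoff's bound. Lemma 2 then gives a list with at most $2R\rho n_\alpha$ entries, containing every $j\in J$ with $|d_{I,j}|\ge\alpha/D$.

**Step 2: The lists remain representative.** At most $(2p+1)^{|I|}$ points can be reached from $z_I$ within $|I|$ steps. These points are determined before $J$ is drawn. For each such $x$, define

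$$G(x)=\{j:\ |\partial_jf(x)|\ge\alpha,\ |d_{I,j}|\ge\alpha/D\}.$$

We claim that $|G(x)|\ge n_\alpha/D$ implies $|G(x)\cap J|\ge\rho n_\alpha/(2D)$ for all these points at once. This is certain if $\rho=1$. Otherwise it fails with probability at most

$$(2p+1)^{|I|}e^{-w/(8D)}=2^{-\Omega(c\mathcal L)}.$$

Whenever $|G(x)|\ge n_\alpha/D$, at least a fraction $1/(4RD)$ of the list therefore lies in $G(x)$. This holds although the trajectory depends on the list.

**Step 3: Each level finds a step or passes on a smaller point.** Suppose $x_t$ is $\Lambda$-small but not $(\Lambda/2)$-small. Then, for some power of two $\alpha$, at least $n_\alpha$ derivatives have magnitude at least $\alpha$. Smallness gives $\alpha\le\Lambda/2$. The bound $n_\alpha\le p$ gives $\alpha\ge\Lambda2^{-q-1}\ge4\tau$.

The $h+1\le D$ intervals containing $t$ telescope:

$$\nabla f(x_t)=\sum_{I\ni t}d_I .$$

By pigeonholing, one of them has $|G(x_t)|\ge n_\alpha/D$. By Step 2, the algorithm draws an element of $G(x_t)$ except with probability $2^{-\Omega(c\mathcal L)}$. Its estimate has magnitude at least $3\tau$, so a step is taken.

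This proves the invariant. It also shows that a returned point is $\epsilon$-small.

**Step 4: Termination.** Every accepted step satisfies (1). Hence the energy decreases and there are at most $4/\tau^2$ steps. There are at most $c\,2^{O(\mathcal L)}$ failure events, each of probability $2^{-\Omega(c\mathcal L)}$. For large $c$, their total probability is below $0.01$.

**Step 5: Cost.** A list for $I$ has $1/\gamma\le4D|I|$ and $k=R\mathcal L^{O(1)}|I|$. It costs $R\mathcal L^{O(1)}|I|^2$ passes. For each interval length, the sum of $|I|^2$ over the run is $O(\tau^{-2}|I|)=O(\tau^{-3})$.

The tests cost $R\mathcal L^{O(1)}/\tau$ passes at each of $O(\tau^{-2})$ times. There are $O(\mathcal L)$ levels, lengths and values of $\alpha$. Drawing a set $J$ costs one pass. The total is

$$R\,\mathcal L^{O(1)}\tau^{-3}=\mathcal L^{O(q)}\epsilon^{-3}.\qquad∎$$

## D Technical Proof of Theorem 3

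We first show that finding one slightly biased coordinate among many has no quadratic quantum speedup. We then build a circuit whose training requires about $1/\epsilon$ such searches.

For a large integer $T$, set

$$B=\lceil4\ln(10T)\rceil+10,\qquad\kappa=\frac1{55TB(B+1)},\qquad K=\kappa^{-50},\qquad N=K^2 .$$

### D.1 A Search Problem

An input has a *key* $j\in[K]$ and consists of two kinds of entries:

- $K$ *marks*, which are all zero except at position $j$;
- *shares* $x_{i,s}\in\{\pm1\}^K$, for $i\in[N]$ and $s\in[T]$.

Row $i$ is the entrywise product $z_i=\prod_sx_{i,s}$. A query reads one mark or one whole share. Splitting rows into shares makes them more expensive to read than marks. For $b\in\mathbb R^K$, define

$$h(b)=\frac1N\sum_i\sin\langle b,z_i\rangle,\qquad h^*(b)=\kappa\sin b_j\prod_{l\ne j}\cos b_l .$$

The input is promised to satisfy

$$|h-h^*|\le\kappa/10,\qquad|\partial_jh-\partial_jh^*|\le\kappa/10\qquad\text{everywhere}. \tag{2}$$

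**Lemma 4.** *Finding the key with probability $3/4$ requires more than $T/(2\kappa^2)$ quantum queries.*

**Proof.** Let $\mathbb P_0$ be uniform on the shares. Let $\mathbb P_j$ have density $\prod_i(1+\kappa z_{ij})$ with respect to it. Under $\mathbb P_j$ we have $\mathbb Eh=h^*$.

All functions in (2) are $1$-Lipschitz in $\ell_1$. Hoeffding's inequality on a grid of spacing $\kappa/(100K)$ shows that (2) fails with probability at most $e^{O(K\log K)-\Omega(N\kappa^2)}=o(1)$. It therefore suffices to prove that $Q\le T/(2\kappa^2)\le\kappa^{-3}$ queries succeed with probability $o(1)$ under $\mathbb P_j$, for uniform $j$.

Initially set all marks to zero. View the algorithm's state $\Psi$ as a vector-valued function of the shares. Write $\|\cdot\|_j$ for the $L^2(\mathbb P_j)$ norm.

**Step 1: One row.** Let $\mathcal F$ be the space of functions of one row's shares, with the uniform inner product. Let $\mathcal V$ be the span of the Fourier characters that involve fewer than $T/2$ shares. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Let $\chi_j$ denote multiplication by the row's $j$-th entry.

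Both $\chi_j$ and $\chi_j\chi_l$, for $l\ne j$, involve all $T$ shares. So $\mathcal V,\chi_1\mathcal V,\dots,\chi_K\mathcal V$ are mutually orthogonal, and

$$\Pi\chi_j\Pi=0,\qquad\sum_j\|\Pi\chi_ju\|_0^2\le\|u\|_0^2. \tag{3}$$

In particular, the inner products of $\mathbb P_0$ and $\mathbb P_j$ agree on $\mathcal V$. The $\mathbb P_j$-orthogonal projection onto $\mathcal V$ is $\Pi_j=\Pi(1+\kappa\chi_j)$.

Define an isometry $\iota:\mathcal F\to\mathcal V\oplus\mathcal F$ and a map $G_j$ in the opposite direction by

$$\iota u=(\Pi u,(I-\Pi)u),\qquad G_j(v,u)=v+(I-\Pi_j)u .$$

The two terms defining $G_j$ are $\mathbb P_j$-orthogonal. With $Z_j=0\oplus\chi_j$, it follows that

$$G_j\iota=I-\kappa\Pi\chi_j,\qquad\|G_jw\|_j^2\le\langle w,(I+\kappa Z_j)w\rangle\le\langle w,e^{\kappa Z_j}w\rangle. \tag{4}$$

On $N$ rows, write $\boldsymbol\iota=\iota^{\otimes N}$ and $S_j=\sum_iZ_j^{(i)}$. Set

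$$\lambda=2+\kappa^{-1}\sqrt{40\ln(1/\kappa)},\qquad\Gamma_j=G_j^{\otimes N}\,\mathbf 1[S_j\le\lambda]\,\boldsymbol\iota .$$

By (4), the norm of $\Gamma_j:L^2(\mathbb P_0)\to L^2(\mathbb P_j)$ is at most $W:=e^{\kappa(\lambda+2)/2}=\kappa^{-o(1)}$.

**Step 2: The cutoff is rarely reached.** We claim that, at every time,

$$\frac1K\sum_j\|\mathbf 1[S_j\ge\lambda-2]\,\boldsymbol\iota\Psi\|_0^2\le3\kappa^{20}. \tag{5}$$

Write $\boldsymbol\iota\Psi=\bigoplus_A\Psi_A$, where $A$ is the set of rows on which $I-\Pi$ is applied. Every character in $\Psi$ involves at most $Q$ shares. Thus only sets with $|A|\le2Q/T\le\kappa^{-2}$ occur. On component $A$, the operator $S_j$ multiplies by $\sum_{i\in A}z_{ij}$.

Under $\mathbb P_0$, these sums are independent across $j$. Each reaches $\lambda-2$ with probability at most $\kappa^{20}$. The fraction of columns that reach it exceeds $2\kappa^{20}$ with probability at most $e^{-2K\kappa^{40}}$.

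The part of $\Psi$ involving exactly a given set of $d$ shares has pointwise norm at most $2^d$, by inclusion–exclusion over conditional expectations. Hence $\sum_A\|\Psi_A\|_\infty\le(3NT)^Q$. The left side of (5) is therefore at most

$$2\kappa^{20}+(3NT)^{2Q}e^{-2\kappa^{-10}}\le3\kappa^{20}.$$

**Step 3: $\Gamma_j$ almost commutes with a query.** Let $\mathsf U$ be the query operator. Consider the component $\Psi^i$ whose address register points to row $i$.

Let $\Gamma_j^i$ be $\Gamma_j$ with $S_j$ replaced by $S_j'=S_j-Z_j^{(i)}$. The two cutoffs differ only where $|S_j'-\lambda|\le1$. By (4),

$$\|(\Gamma_j-\Gamma_j^i)\Psi^i\|_j\le W\|\mathbf 1[S_j'\ge\lambda-1]\boldsymbol\iota\Psi^i\|_0\le W\|\mathbf 1[S_j\ge\lambda-2]\boldsymbol\iota\Psi^i\|_0 .$$

The middle expression is unchanged when $\Psi^i$ is replaced by $\mathsf U\Psi^i$, since $S_j'$ ignores row $i$.

Moreover, $\Gamma_j^i$ is the tensor product of $I-\kappa\Pi\chi_j$ on row $i$ with a map of norm at most $W$ on the other rows. Therefore

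$$\|[\Gamma_j^i,\mathsf U]\Psi^i\|_j\le2W\big(\|\Pi\chi_j\mathsf U\Psi^i\|_0+\|\Pi\chi_j\Psi^i\|_0\big),$$

where $\Pi\chi_j$ acts on row $i$.

Different $i$ give orthogonal address registers. Sum the squares over $i$ and apply (3) and (5). The root mean square over $j$ of $\|[\Gamma_j,\mathsf U]\Psi\|_j$ is then $O(W\kappa^{10})$.

**Step 4: Hybrid argument.** The map $\Gamma_j$ fixes the initial state and commutes with all operations other than queries. So, at every time, $\|\Psi-\Gamma_j\Psi\|_j$ has root mean square $O(QW\kappa^{10})$.

Let $E_1,\dots,E_K$ be mutually orthogonal projectors on the workspace. Then $\|E_j\Gamma_j\Psi\|_j\le W\|E_j\Psi\|_0$, which has root mean square at most $W/\sqrt K$. Consequently,

$$\Big(\frac1K\sum_j\|E_j\Psi\|_j^2\Big)^{1/2}\le\kappa^6. \tag{6}$$

Now restore the mark at $j$. This changes the final state by at most twice the sum, over queries, of the amplitude on that address in the unmarked run. Apply (6) to those addresses and to the output register. The average success probability is at most $(2Q+1)^2\kappa^{12}=o(1)$. ∎

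### D.2 The Circuit

Take $T$ inputs of the search problem, with keys $j_t$ and functions $h_t$. The angles are $\theta_{t,j,i}$, with block $t\in[T]$, group $j\in[K]$ and $0\le i\le B$. Write $a_{t,i}=\theta_{t,j_t,i}$ and $b_t=(\theta_{t,j,0})_{j\in[K]}$. Define

$$E=\prod_t\prod_{j\ne j_t}\prod_{i=0}^B\cos^2\frac{\theta_{t,j,i}}2,\qquad C_t=\prod_{i=1}^B\cos^2\frac{a_{t,i}}2,$$

$$w_t=C_t\prod_{s<t}(1-C_s),\qquad\sigma_t=\sum_{\substack{0\le i,l\le B\\ i\ne l}}(1-\cos a_{t,i})\sin a_{t,l}.$$

Let $E'\ge E$ be the product $E$ without its factors for $i=0$. The objective is

$$f=-0.98\,E-0.01\,\frac{E\sum_t\sigma_t}{2TB(B+1)}-0.01\,E'\sum_tw_th_t(b_t). \tag{7}$$

**Lemma 5.** *A circuit of polynomial size with at most $3T$ oracle gates has energy (7).*

**Proof.** Give each angle one qubit in state $|0\rangle$ and one gate $e^{-i\theta Y/2}$. Apply the gates with $i\ge1$ first.

A *check* measures, for each group, only whether its qubits are all zero. It accepts if, in every block, either no group is nonzero or the only nonzero group is marked. It uses $T$ mark queries.

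With the probabilities in (7), run one of three experiments and negate its output.

1. Apply all rotations and check. Output $1$ on acceptance and $0$ otherwise. The mean is $E$.
2. Apply all rotations and check. Draw $t$ and $i\ne l$ uniformly. If the check accepts and block $t$ has a nonzero group, measure $|1\rangle\langle1|_i\otimes X_l$ on that group. Otherwise output $0$. This observable is supported on the nonzero subspace, so the mean is $E\sin^2(a_{t,i}/2)\sin a_{t,l}$.
3. Check only the qubits with $i\ge1$. If the check rejects or no block is zero, output $0$. Otherwise let $t$ be the first zero block, and read a uniform row $z$ of input $t$ using $T$ queries. By controlled swaps, route the rotations $\theta_{t,j,0}$ to one common qubit. Conjugate by $Z$ when $z_j=-1$. Measuring $X$ on that qubit has mean $\sin\langle b_t,z\rangle$.

Replace each output $0$ by a fair sign, and defer all measurements. Then $H$ is the Pauli $Z$ operator on the output qubit. ∎

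### D.3 Every Solution Reveals All Keys

**Lemma 6.** *If $f(\theta)\le f(0)+1/50$ and $\|\nabla f(\theta)\|_\infty<\kappa/(200(B+1))$, then $\theta$ determines $j_1,\dots,j_T$.*

**Proof.** We have $f(0)=-0.98$, and each of the last two terms of (7) has magnitude at most $0.01$. Hence $E>0.955$. The sum of $\sin^2(\theta/2)$ over angles outside the key groups is at most $-\ln E<0.05$. In particular,

$$\prod_{j\ne j_t}\cos\theta_{t,j,0}\ge0.9\qquad\text{for every }t. \tag{8}$$

Suppose some block has $C_t\ge1/(10T)$, and take the first one. Then $\prod_{s<t}(1-C_s)\ge0.9$. Put

$$u=\sum_{i=0}^B(1-\cos a_{t,i})\le2+2\ln(10T),\qquad\mathsf D=\sum_{i=0}^B\frac\partial{\partial a_{t,i}}.$$

Note that $\mathsf DE=\mathsf DE'=0$. Since $\sum_i\sin^2a_{t,i}\le2u$,

$$\mathsf D\sigma_t=\sum_{i\ne l}\big[\sin a_{t,i}\sin a_{t,l}+(1-\cos a_{t,i})\cos a_{t,l}\big]\ge-2u+u(B-u)\ge\frac{uB}2 .$$

Next, $C_t\ge1-u/2$ and $\cos a_{t,0}\ge1-u$. With (2) and (8), these give

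$$w_t\,\partial_{j_t}h_t\ge\kappa w_t(0.8-u)\ge\kappa(0.7-2u).$$

Also $|h_s|\le1.1\kappa$ and $\sum_s|\mathsf Dw_s|\le2|\mathsf DC_t|\le\sqrt{2uB}$. Thus

$$\Big|\sum_sh_s\,\mathsf Dw_s\Big|\le2\kappa\sqrt{uB}\le\kappa(0.1+10uB).$$

Combining these estimates with $0.955<E\le E'\le1$ yields

$$-100\,\mathsf Df\ge\frac u{5T(B+1)}+\kappa\Big(\frac12-11uB\Big)=\frac\kappa2 .$$

This contradicts the assumed gradient bound. Hence $C_t<1/(10T)$ in every block.

For every group other than the key, $\prod_{i\ge1}\cos^2(\theta_{t,j,i}/2)\ge E>0.955$. The key is therefore the unique group minimizing this product. ∎

### D.4 Proof of Theorem 3

Choose the largest $T$ with $\kappa/(200(B+1))>\epsilon$. Then

$$T=\Theta\Big(\frac1{\epsilon\log^3(1/\epsilon)}\Big),\qquad\kappa=\Theta\big(\epsilon\log(1/\epsilon)\big).$$

The circuit has $TK(B+1)\le\epsilon^{-51}$ parameters. Pad it to $p$ parameters with rotations on an unused qubit.

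We use a consequence of the direct product theorem of Lee and Roland [20]. Suppose a partial function on finite alphabets needs $Q$ quantum queries at error $1/4$. Then evaluating it on $T\ge3$ separate inputs, with success probability $2/3$, needs $\Omega(TQ)$ queries.

By Lemma 6, a training algorithm solves all $T$ search instances. By Lemma 4, it makes $\Omega(T^2\kappa^{-2})$ queries. Since $N_{\rm or}\le3T$ and $T\kappa^{-2}=\Theta(\epsilon^{-3}/\log^5(1/\epsilon))$, the theorem follows. ∎
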